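\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\tG}{\widetilde G}
\newcommand{\tM}{\widetilde M}
\begin{document}
\title{Disentangling Finite Cluster, Localized and Extended States from the Eigenvalues of a Sparse Gaussian Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove a Thouless criterion for $N\times N$ symmetric matrices with Gaussian weights on Erd\H{o}s--R\'enyi graphs of any fixed mean degree $c>1$. For all but $o(N)$ of the non-zero eigenvalues $\lambda$, the distance from $-\lambda$ to the spectrum vanishes if the state lives on a finite cluster, is positive but at most $1/(N\log N)$ if it is localized on the giant component, and is at least of order $1/N$ if it is extended. We also show that, away from zero, the limiting spectrum of the giant component splits into intervals of pure point and of purely absolutely continuous type, whose endpoints can accumulate only at zero.
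\end{abstract}

\section{Introduction}
Limiting spectral densities of sparse random matrices are by now accessible through the cavity method \cite{RPKT,BL}, but a density says little about the states that make it up. These are of three kinds: states on finite clusters, localized states on the giant component, and extended states. K\"uhn \cite{K} separated the first kind from the other two by coupling the cavity recursion for the resolvent to the one for percolation, and went on to estimate the share of the second kind numerically. That separation is carried out on the limiting equations. It leaves open whether localized and extended states are sharply divided, and whether the division shows in the eigenvalues of an actual matrix.

This note answers both questions for Gaussian weights on Erd\H{o}s--R\'enyi graphs, for every mean degree $c>1$ and for non-zero eigenvalues. Call the distance from $-\lambda$ to the spectrum of $A$ the \emph{mirror distance} $\Delta$ of the eigenvalue $\lambda$. We prove (Theorem~\ref{main}) that the rule
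\[
\begin{array}{ll}
\Delta=0: & \text{finite cluster},\\
0<\Delta\le 1/(N\log N): & \text{localized on the giant component},\\
\Delta>1/(N\log N): & \text{extended}
\end{array}
\]
misclassifies only $o(N)$ non-zero eigenvalues. The rule uses one list of eigenvalues, and needs neither the graph nor the eigenvectors. Behind it lies the fact that $-A$ is $A$ with a flux $\pi$ through every odd cycle. Thus $\Delta$ is the level shift under a change of boundary conditions which Edwards and Thouless \cite{ET} proposed to compare with the level spacing.

A rigorous relation between the Thouless conductance and absolutely continuous spectrum is known in one dimension \cite{BJLP}. On regular trees, the stability analysis of \cite{AAT} led to complementary criteria for localization and delocalization \cite{AM,AW}. These leave the marginal energies undecided; mobility edges have been established for large degree \cite{AL}. For unweighted random trees, absolutely continuous spectrum is known to exist in the Poisson case at large mean degree \cite{AB}, and to be absent just above the percolation threshold of a regular tree \cite{BO}. The averaged measure does not detect this difference \cite{BCS}. The localization results of \cite{ADK} for finite graphs need a mean degree that grows with $N$. Since we work at every $c>1$ and down to the level spacing, we need two further ingredients: a proof that marginal energies are isolated (Sect.~\ref{sec:marg}), and an exchangeability argument which converts instability of the cavity equation into a statement about finite matrices at real energy (Sect.~\ref{sec:ext}).

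\section{Mirror Distances and Resolvent}
Fix $c>1$ and let $A_{ij}=c_{ij}K_{ij}$ be symmetric with zero diagonal. For $i<j$ the $c_{ij}$ are Bernoulli$(c/N)$, the $K_{ij}$ are standard normal, and all are independent. For the eigenvalues $\lambda_\alpha$ and orthonormal eigenvectors $\psi_\alpha$ put
\[
\Delta_\alpha=\min_\beta|\lambda_\alpha+\lambda_\beta|,\qquad P_\alpha=\sum_i\psi_\alpha(i)^4 .
\]
The resolvent and its mirror image are $G(z)=(z-A)^{-1}$ and $\tG(z)=(z+A)^{-1}$. A superscript $H$ refers to a weighted subgraph $H$, and $e_i$ are the coordinate vectors. As $-A$ has the law of $A$, we take $\lambda>0$ until Sect.~\ref{sec:res}. Positive constants $C,\kappa$ may depend on $c$, $\lambda$ and an exponent $s$, and $Z_N=O_P(b_N)$ means that $Z_N/b_N$ is tight. All arguments apply unchanged if a bounded number of prescribed vertices is deleted.

We use the following standard facts \cite{vdH,Bo}. The neighbourhoods of finitely many given vertices converge to independent copies of the Poisson$(c)$ Galton--Watson tree $\cT$ with Gaussian weights. Jointly, membership of the giant component converges to the event $|\cT|=\infty$. All but $o(N)$ of the other vertices lie in trees, and the giant component contains an odd cycle with probability tending to one. The operator on $\cT$ is a.s.\ essentially self-adjoint on finitely supported vectors. Hence both $G_{11}(z)$ and $\tG_{11}(z)$ converge, for non-real $z$, to
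\[
\Gamma(z)=\int\frac{\mu_o(\rd x)}{z-x},
\]
where $\mu_o$ is the spectral measure of $\cT$ at the root. This measure is symmetric, since trees are bipartite.

Let vertex $1$ have $k$ neighbours, and let $w\in\R^k$ be the weights of the edges to them. Let $H$ be the graph without vertex $1$, and $M,\tM$ the blocks of $G^H,\tG^H$ on these neighbours. Then
\begin{equation}\label{schur}
G_{11}=\frac1{z-w^TMw},\qquad \tG_{11}=\frac1{z-w^T\tM w}.
\end{equation}
For $k\ge1$ write $w=\sqrt\tau\,u$. Here $u$ is uniform on the unit sphere, and $\tau$ is independent of the data $\mathcal D$ consisting of $H$, the neighbours and $u$. The $\chi^2_k$ density $f_k$ of $\tau$ obeys $(1+\sqrt\tau)\tau f_k(\tau)\le Ck$.

\begin{lemma}\label{av}
(a) For $0<s<1$, $z\ne0$ and any fixed complex $k\times k$ matrix $M$,
\[
\E\,(1+|w|)^s|z-w^TMw|^{-s}\le C_s(1+k)|z|^{-s}.
\]
(b) For measurable $F\ge0$, with an absolute constant $C$,
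\[
\E\sum_{\lambda_\alpha>0}\psi_\alpha(1)^2F(\lambda_\alpha,\mathcal D)\le C\int_0^\infty\E\,[kF(\lambda,\mathcal D)]\,\frac{\rd\lambda}\lambda .
\]
\end{lemma}
\begin{proof}
Put $q=u^TMu$. For (a), use $|z-\tau q|\ge|z||1-\tau b|$ with $b=|q/z|$. The range $|1-\tau b|\ge\frac12$ contributes at most $2|z|^{-s}\E(1+|w|)$. Over the remaining range, $\int|1-\tau b|^{-s}\rd\tau/\tau\le C_s$.

For (b), fix $\mathcal D$. By (\ref{schur}) the positive poles of $G_{11}$ solve $\tau=\tau(\lambda):=\lambda/q(\lambda)$, and have residue $1/(1-\tau q'(\lambda))$. Since $\tau'(\lambda)=(\tau/\lambda)(1-\tau q'(\lambda))$, changing variables from $\tau$ to $\lambda$ gives the density $\tau f_k(\tau)/\lambda\le Ck/\lambda$.
\end{proof}

Taking $F$ to be the indicator of $J\subset(0,\infty)$ gives the Wegner estimate
\begin{equation}\label{weg}
\E\,\#\{\alpha:\lambda_\alpha\in J\}\le CN\int_J\rd\lambda/\lambda .
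\end{equation}
By (b), a.s.\ no positive pole of $G_{11}$ is an eigenvalue of $A^H$ or $-A^H$. The same holds at every vertex. A multiple eigenvalue would survive the deletion of any vertex, so non-zero eigenvalues are a.s.\ simple.

For fixed $\lambda$, the quantities
\begin{equation}\label{tight}
\frac1{N\,\mathrm{dist}(\lambda,\mathrm{spec}\,A)},\qquad \frac{\|G(\lambda)e_1\|^2}N,\qquad G_{11}(\lambda),\qquad G_{12}(\lambda)
\end{equation}
are tight. The first is covered by (\ref{weg}). On the event that the distance exceeds $t/N$, (\ref{weg}) bounds the mean of $N^{-2}\sum_\alpha(\lambda_\alpha-\lambda)^{-2}$. By exchangeability this covers the second and the fourth. The third follows from (a).

Few non-zero eigenvalues are small:
\begin{equation}\label{luck}
\E\,\#\{\alpha:0<|\lambda_\alpha|<t\}\le CN/\log(1/t),\qquad 0<t<1 .
\end{equation}
The argument is that of L\"uck \cite{Lu}. Given the graph, the product of the non-zero eigenvalues is a.s.\ a fixed non-zero integer polynomial, of degree at most two in each weight. As $\E\log|K_{ij}-a|\ge-C$ for all complex $a$, integrating one weight at a time bounds its mean logarithm below by $-C$ times the number of edges. Together with $\sum_\alpha\log^+|\lambda_\alpha|\le\mathrm{Tr}A^2$ this gives (\ref{luck}).

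The next lemma reduces mirror distances to resolvents at a fixed energy.

\begin{lemma}\label{shift}
Let $\lambda=\lambda_\alpha>0$ have $\psi_\alpha(1)\ne0$ and lie outside the spectra of $\pm A^H$. Put $b=|w^T(M(\lambda)-\tM(\lambda))w|$ and $h=\mathrm{dist}(-\lambda,\mathrm{spec}\,A^H)$. Then $\psi_\alpha(1)^{-2}=1+\|G^H(\lambda)w\|^2$, and
\[
\min\Big\{\frac h2,\ \frac b{1+4\|\tG^H(\lambda)w\|^2}\Big\}\le\Delta_\alpha\le b .
\]
\end{lemma}
\begin{proof}
The identity is the residue of (\ref{schur}). The function $m(x)=x-w^T\tM(x)w$ has $|m(\lambda)|=b$. If $\Delta_\alpha>0$, then $1/b=|\tG_{11}(\lambda)|\le1/\Delta_\alpha$. An eigenvalue of $-A$ within $h/2$ of $\lambda$ is a zero of $m$, and in that range $m'(x)=1+\|\tG^H(x)w\|^2\le1+4\|\tG^H(\lambda)w\|^2$.
\end{proof}

Real boundary values on the tree are inherited by the graph. This is a simple instance of the value distribution theory of \cite{BP}.

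\begin{lemma}\label{val}
Couple the graphs so that the neighbourhood of vertex $1$ converges a.s.\ to $\cT$, and let $0\le\varepsilon_N\to0$. Then $G_{11}(\lambda-\ri\varepsilon_N)$ and $\tG_{11}(\lambda-\ri\varepsilon_N)$ a.s.\ converge to $\Gamma(\lambda-\ri0)$, locally in Lebesgue measure, on the set of $\lambda$ where this limit is real.
\end{lemma}
\begin{proof}
Let $\theta=(\Gamma-\ri)/(\Gamma+\ri)$, and define $\theta_N$ likewise from either resolvent at $z-\ri\varepsilon_N$. These functions are holomorphic and bounded by $1$ in the lower half-plane, where $\theta_N\to\theta$. So their boundary values converge weak-$*$. On a bounded set where $|\theta|=1$ we get $\int|\theta_N-\theta|^2\le2\int(1-\mathrm{Re}\,\theta_N\bar\theta)\to0$.
\end{proof}

\section{Cavity Analysis}
For a probability law $\pi$ on $\R$ let
\[
d=\lambda-\sum_{a=1}^kX_a\xi_a ,
\]
where $k$ is Poisson$(c)$, the $X_a$ are $\chi^2_1$, the $\xi_a$ have law $\pi$, and all are independent. Let $\Phi_\lambda(\pi)$ be the law of $1/d$. We call $\pi$ a \emph{solution} at $\lambda$ if $\Phi_\lambda(\pi)=\pi$. The map $\Phi_\lambda$ is weakly continuous, and its range has uniformly bounded $s$-th moments for $s<1$ by Lemma~\ref{av}(a). Solutions therefore exist, by Schauder's theorem. They have no atom at $0$, and satisfy $\E|d|^{\pm s}<\infty$. We shall not need uniqueness.

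Fix a solution. Along a path in the tree, the cavity field is propagated by independent copies of the M\"obius map
\[
g(x)=\frac1{d-Xx},\qquad g=\frac1{\sqrt X}\begin{pmatrix}0&1\\-X&d\end{pmatrix}\in\mathrm{PSL}_2(\R),
\]
where $X\sim\chi_1^2$ is independent of $d$. Let $\nu$ be $c$ times the law of $g$, and $\nu^\ell$ its $\ell$-th convolution power. For Poisson offspring, the expectation of a sum over the vertices at depth $\ell$ is an integral against $\nu^\ell$.

We view $\R\cup\{\infty\}$ as the circle of lines in $\R^2$, with normalized arc length $\rd x$ and with the sine of the angle as distance. The derivative of $g$ on the circle is
\[
g^\sharp(x)=g'(x)\frac{1+x^2}{1+g(x)^2}=|gv_x|^{-2},
\]
where $v_x$ is a unit vector along $(x,1)$. Define
\begin{equation}
a_\ell=\int\|g\|^{-1}\nu^\ell(\rd g),\qquad r(\lambda,\pi)=\lim_\ell a_\ell^{1/\ell}=\sup_\ell a_\ell^{1/\ell}.
\end{equation}
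The last equality holds because $a_{\ell+m}\ge a_\ell a_m$. The two phases will be
\begin{align*}
\cL&=\{\lambda>0:\ r(\lambda,\pi)<1\text{ for some solution }\pi\},\\
\cE&=\{\lambda>0:\ r(\lambda,\pi)>1\text{ for every solution }\pi\}.
\end{align*}

\subsection{Stability of Stochastic Recursions}
\begin{lemma}\label{reg}
The measure $\nu^3$ is absolutely continuous with respect to Haar measure. On each bounded interval, the law of $d$ dominates a positive multiple of Lebesgue measure. There is $\kappa>0$ such that, for every $x$ on the circle,
\begin{equation}\label{doe}
\nu^3\{g:\ g(x)\in\rd y,\ g^\sharp(x)>4\}\ge\kappa\,\rd y .
\end{equation}
\end{lemma}
\begin{proof}
In $g_1g_2g_3$ fix $d_1,d_2,d_3$, which are a.s.\ non-zero. The map $F(x)=X_1\,g_2g_3(x)$ differs from $g_1g_2g_3$ by a fixed M\"obius map. Its local coordinates
\[
F(\infty)=\frac{X_1}{d_2},\qquad F(0)=\frac{X_1}{d_2-X_2/d_3},\qquad F^{-1}(0)=\frac{d_3}{X_3}
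\]
have a joint density. This proves the first claim.

A solution charges $1/\lambda$, and hence also the negative values of $1/(\lambda-X/\lambda)$. The term $k=1$ in $d$ then gives the second claim.

For (\ref{doe}), make three steps. First take $X\in[1,2]$ and $|d|\le2$ with $|d-Xx|\ge1$, which leads to a point $|x_1|\le1$. Next take $X\in[L,2L]$ and $|d-Xx_1|\le1$. The derivative is at least $L/2$, and the image has density bounded below on the arc $\{|x|\ge1\}$. Finally take $X\in[1,2]$ and $|d|\le4$. Every $y$ has its preimage on that arc for at least half of these $d$. The first and third maps range over a fixed compact set, so it suffices to choose $L$ large.
\end{proof}

\begin{lemma}\label{alt}
(a) If $r<1$, there are $s<1$ and $\kappa>0$ with
\[
\sup_{\xi\in\mathbb C}\int|g'(\xi)|^{s/2}\nu^R(\rd g)\le Ce^{-\kappa R}\qquad(R\ge1).
\]
(b) If $r>1$, then $\inf_x\nu^R\{g:g^\sharp(x)>4\}\to\infty$ as $R\to\infty$.
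\end{lemma}
\begin{proof}
(a) For complex $p,q$,
\begin{equation}\label{dec}
\E\,X^{s/2}|p-Xq|^{-s}\le C\max(|p|,|q|)^{-s}.
\end{equation}
The bound by $|p|^{-s}$ is Lemma~\ref{av}(a). The bound by $|q|^{-s}$ follows from $\sqrt X/|X-t|\le1/|\sqrt X-\sqrt t|$ with $t=|p/q|$.

Lemma~\ref{av}(a) covers $R\le3$. Otherwise write $g=g_1g_*g_{R-1}g_R$, and note that $|g'(\xi)|^{1/2}=|(0,1)\,g\,(\xi,1)^T|^{-1}$. Put $x=g_R(\xi)$. For a fixed real row vector $v$, averaging over $X_{R-1}$ with (\ref{dec}) bounds $|v\,g_{R-1}g_R(\xi,1)^T|^{-s}$ by
\[
\frac{CX_R^{s/2}|x|^s}{\max(|v_1+v_2d_{R-1}|,|v_2x|)^s}\le CX_R^{s/2}(1+|x|^s)(1+|d_{R-1}|)^s|v|^{-s}.
\]
By Lemma~\ref{av}(a) this has mean at most $C|v|^{-s}$, uniformly in $\xi$. Take $v=(0,1)g_1g_*$. By (\ref{dec}) and $\E|d|^{-s}<\infty$, we have $\E|(0,1)g_1y|^{-s}\le C|y|^{-s}$ for each column vector $y$. Averaging $|v|^{-s}$ over $g_1$ therefore gives at most $C\|g_*\|^{-s}$. H\"older's inequality now bounds the integral by $C(r^sc^{1-s})^{R-3}$, which decays for $s$ close to $1$.

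(b) The singular value decomposition shows that $\{y:g^\sharp(y)\ge1\}$ has length at least $\kappa/\|g\|$. By (\ref{doe}) the infimum is at least a constant times $a_{R-3}$.
\end{proof}

\begin{lemma}\label{tree}
If $r(\lambda,\pi)<1$, then $\int(x-\lambda)^{-2}\mu_o(\rd x)<\infty$ a.s., and $\Gamma(\lambda-\ri0)$ is real with law $\pi$.
\end{lemma}
\begin{proof}
Cut $\cT$ at depth $n$, and put potentials $\lambda-1/\xi$ on that generation, with independent $\xi\sim\pi$. Every cavity field at $\lambda$ then has law $\pi$. The resolvent between the root and a vertex with field $\xi$ has modulus $|g'(\xi)|^{1/2}|\xi|$, where $g$ is the product of the maps along the path. Let $\mu_n$ be the root spectral measure, with transform $\Gamma_n$, and put $D_n=\int(x-\lambda)^{-2}\mu_n(\rd x)$. This is the sum of the squares of those resolvent entries, so $\E D_n^{s/2}\le C$ by Lemma~\ref{alt}(a). Since $\mu_n\to\mu_o$ weakly, Fatou's lemma gives the first claim. The second follows from $|\Gamma_n(\lambda)-\Gamma_n(\lambda-\ri\varepsilon)|\le\varepsilon D_n$, on letting $n\to\infty$ and then $\varepsilon\to0$.
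\end{proof}

\subsection{Marginal Energies}\label{sec:marg}
\begin{prop}\label{edges}
The sets $\cL$ and $\cE$ are open and disjoint, and the remaining points of $(0,\infty)$ have no accumulation point in $(0,\infty)$. All sufficiently large $\lambda$ lie in $\cL$. There is an absolute constant $C_0$ such that $\lambda\in\cE$ whenever $c>C_0(1+\lambda)$.
\end{prop}
\begin{proof}
\emph{Step 1: the two bounds.} We have $\|g\|^{-1}\le\|g\|^{-1/2}\le|g'(0)|^{1/4}$. Applying Lemma~\ref{av}(a) step by step from the root gives $r\le C(c)\lambda^{-1/2}$ for every solution.

Next, $a_1\ge\kappa c\,\E(1+|d|)^{-1}$; the constants in this paragraph are absolute. Suppose $a_1\le1$. As $1/d$ has law $\pi$, we get $c\,\E\min(1,X|\xi|)\le C$. So with probability at least $e^{-C}/2$, the compound Poisson sum $\lambda-d$ has no term larger than $1$ in modulus and has modulus at most $2C$. Then $1\ge a_1\ge\kappa'c/(1+\lambda)$, which proves the last claim.

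\emph{Step 2: $r$ is a simple eigenvalue.} On $L^2$ of the circle consider the averages of unitary operators
\[
(T_tf)(x)=\int g^\sharp(x)^{1/2+\ri t}f(g(x))\,\nu(\rd g),\qquad t\in\R .
\]
Such averages were used for random Schr\"odinger operators in \cite{SVW}. The operator $T_t^3$ is compact, as one sees by approximating the density of $\nu^3$ in $L^1$ by smooth compactly supported ones. By (\ref{doe}), $T_0^3$ has a strictly positive kernel. By Jentzsch's theorem \cite[Ch.~V]{Sch}, the spectral radius of $T_0$ is an algebraically simple eigenvalue with strictly positive left and right eigenfunctions, and the rest of the spectrum is strictly smaller in modulus.

For each $s<1$ we have $\|g\|^{-1}\le\int|gv_x|^{-1}\rd x\le C_s\|g\|^{-s}$. Hence
\[
a_\ell\le\langle1,T_0^\ell1\rangle\le C_s\,a_\ell^s\,c^{(1-s)\ell},
\]
and this eigenvalue equals $r$.

\emph{Step 3: if $r\le1$, then}
\begin{equation}\label{esc}
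\int\|g\|^{-3/2}\nu^\ell(\rd g)\to0 .
\end{equation}
Suppose $T_tf=\beta f$ with $f\ne0$ and $|\beta|\ge1$. Then $|f|\le T_0|f|$, and pairing with the left eigenfunction forces equality. So $|f|>0$ a.e., and for a.e.\ $x$ the phase of $g^\sharp(x)^{\ri t}f(g(x))$ is $\nu$-a.e.\ constant. By Lemma~\ref{reg}, the law of $(g(x),X)$ dominates an a.e.\ positive density on $\R\times(0,\infty)$. At fixed $g(x)$, the derivative $g^\sharp(x)$ is proportional to $X$. Hence $t=0$.

Thus $\langle1,T_t^\ell1\rangle\to0$ for $t\neq0$, and these numbers are bounded by $\langle1,T_0^\ell1\rangle\le C$. Averaging over a standard normal $t$ gives
\[
\iint g^\sharp(x)^{1/2}e^{-(\log g^\sharp(x))^2/2}\,\rd x\,\nu^\ell(\rd g)\to0 .
\]
So $\nu^\ell$ gives vanishing mass to each compact set. Together with $a_\ell\le1$ this proves (\ref{esc}).

\emph{Step 4: solutions with $r\le1$ are attracting.} On complex measures of total mass zero, with the total variation norm, let $\Lambda\sigma=\int g_*\sigma\,\nu(\rd g)$, where $g_*\sigma$ is the image measure. We claim that $\Lambda$ has spectral radius less than $1$. As in Step~2, $\Lambda^3$ is compact. It therefore suffices to show that $\Lambda\sigma=\beta\sigma$ with $|\beta|\ge1$ forces $\sigma=0$.

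We have $|\sigma|\le\int g_*|\sigma|\,\nu(\rd g)$. By Lemma~\ref{av}(a), $|x|^{3/4}$ is $|\sigma|$-integrable. Since $1/g(x)=d-Xx$, so is $|x|^{-3/4}$. By the singular value decomposition, each $g$ has points $x_\pm$ on the circle with
\[
\mathrm{dist}(g(x),x_+)\le\|g\|^{-2}/\mathrm{dist}(x,x_-).
\]
Let $U$ be uniform on $[1,2]$. Then $\E\,\mathrm{dist}(Ux,x_-)^{-3/4}\le C(|x|+1/|x|)^{3/4}$. For Lipschitz $f$ on the circle, subtracting the constant $f(x_+)$ therefore gives
\[
\E_U\Big|\int f(g(Ux))\,\sigma(\rd x)\Big|\le C\|g\|^{-3/2}.
\]
The density of $X$ is decreasing, so it is at most a constant times the density of $XU$. Applying this to the innermost factor of $g$, we obtain
\[
|\beta|^\ell\Big|\int f\,\rd\sigma\Big|\le C\int\|g\|^{-3/2}\nu^\ell(\rd g)\to0 .
\]
Hence $\sigma=0$.

\emph{Step 5: continuation.} Multiply all fields by $\lambda$. This conjugates the maps $g$ and leaves $r$ unchanged. Now $\Phi_\lambda(\pi)$ is the image under $y\mapsto1/(1-y)$ of the convolution exponential
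\[
\exp_*\big(c(\chi_\lambda\odot\pi-\delta_0)\big),
\]
where $\chi_\lambda$ is the law of $X/\lambda^2$ and $\odot$ is multiplicative convolution. In total variation norm, $\chi_\lambda$ is holomorphic for $|\arg\lambda|<\pi/4$. So $\Phi_\lambda(\pi)$, $\nu$ and $T_0$ are jointly holomorphic in $\lambda$ and in the complex measure $\pi$ of mass one. At a solution, the derivative of $\Phi_\lambda$ is $\Lambda$.

The solutions over a compact range of $\lambda$ form a compact set in total variation. Indeed, they are tight and their weak limits are solutions. If $\pi_n\to\pi$ weakly and $\pi\{0\}=0$, then $\chi_\lambda\odot\pi_n\to\chi_\lambda\odot\pi$ in total variation, and the fixed point equation transfers this to $\pi_n$. By Step~2, $r$ is continuous on solutions. It follows that $\cE$ is open.

Let $r(\lambda_0,\pi_0)\le1$. By Step~4 and the implicit function theorem, the nearby fixed points form an analytic curve $\pi(\lambda)$. Near $\pi_0$ the map $\Phi_\lambda$ is a contraction in an equivalent norm. So $\pi(\lambda)=\lim_n\Phi_\lambda^n(\pi_0)$ is a probability law for real $\lambda$. By Step~2, $r(\lambda,\pi(\lambda))$ is analytic. In particular $\cL$ is open.

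Finally let $\mathcal C$ be the set of non-isolated points of $\{(\lambda,\pi):\pi\text{ a solution},\ r=1\}$. At such a point, $r\equiv1$ on the local curve, so the projection of $\mathcal C$ to $(0,\infty)$ is open. It is closed by compactness, and it omits large $\lambda$ by Step~1. Hence $\mathcal C$ is empty. By compactness again, each compact range contains only finitely many $\lambda$ that have a solution with $r=1$.
\end{proof}

\section{Cavity Analysis Revisited on Finite Graphs}
\subsection{Localized Phase}
\begin{prop}\label{loc}
Every sequence $N\to\infty$ has a subsequence along which the following holds. For a.e.\ $\lambda\in\cL$ there is $\eta>0$ such that, at the real energy $\lambda$,
\[
|G_{12}|+|\tG_{12}|+|G_{11}-\tG_{11}|=O_P(N^{-1-\eta}),\qquad\|Ge_1\|=O_P(1).
\]
\end{prop}
\begin{proof}
We use fractional moments \cite{AM}. Until Step~4, resolvents are taken at $z=\lambda-\ri\varepsilon$ with $\varepsilon=(\log N)^3/N$. Put $L=\lfloor(\log N)^2\rfloor$. Every graph below has at least $N-3L$ vertices. Let $\pi$ be the solution with $r<1$. By Lemma~\ref{alt}(a), fix $s$ and $R$ such that the supremum there is at most $\frac14$.

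Call a graph \emph{$\delta$-good} if the empirical laws of the diagonal entries of $G$ and of $\tG$ lie within $\delta$ of $\pi$ in the bounded Lipschitz metric. Apply Lemmas~\ref{val} and \ref{tree} at two vertices. Along a subsequence, for a.e.\ $\lambda\in\cL$ and every $\delta>0$, our graph is then $\delta$-good with probability tending to one. The Ward identity gives
\begin{equation}\label{ward}
\sum_i|G_{iv}|^2\le|G_{vv}|/\varepsilon .
\end{equation}
Deleting $v$ changes $G_{ii}$ by $G_{iv}^2/G_{vv}$. So deleting \emph{any} $3L$ vertices changes the two empirical laws by only $O(1/\log N)$.

\emph{Step 1: one block.} For a sequence $\gamma=(v_0,\dots,v_\ell)$ of distinct vertices, let $H_t$ be the graph without $v_0,\dots,v_{t-1}$, and set
\[
a(\gamma)=\prod_{t<\ell}G^{H_t}_{v_tv_t}A_{v_tv_{t+1}} .
\]
Define $\tilde a(\gamma)$ likewise from $-A$. Integrating over the edges at $v_0,v_1,\dots$ in turn, Lemma~\ref{av}(a) gives
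\begin{equation}\label{crude}
\E\big[|a(\gamma)|^{s'}\,\big|\,H_\ell\big]\le(C_{s'}/N)^\ell\qquad(0<s'<1).
\end{equation}
We claim that for small $\delta$ and large $N$, if $\ell=R$ and $H_R$ is $\delta$-good, then
\begin{equation}\label{block}
\E\big[|a(\gamma)|^s\,\big|\,H_R\big]\le\tfrac12N^{-R}.
\end{equation}
Otherwise take counterexamples with $\delta\to0$ and $N\to\infty$, along which $\xi_N=G^{H_R}_{v_Rv_R}$ tends to some $\xi\in\mathbb C\cup\{\infty\}$. Condition on the presence of the path, which has probability $(c/N)^R$. Asymptotically the path has no chords, and each $v_t$ with $t<R$ has a Poisson$(c)$ number of further neighbours, chosen uniformly in $H_R$. Their diagonal resolvent entries tend to independent samples from $\pi$. By (\ref{ward}), in probability, the entries between them tend to zero and the entries joining them to $v_R$ are $o(|\xi_N|^{1/2})$.

Now $a(\gamma)$ is the product of the path weights divided by the determinant of the $R\times R$ Schur complement of $z-A^{H_R}$ in $z-A$. If $\xi$ is finite, $|a(\gamma)|$ thus tends in law to $|(g_1\cdots g_R)'(\xi)|^{1/2}$. If $\xi=\infty$, the determinant divided by $\xi_N$ has an a.s.\ non-zero limit, and $a(\gamma)\to0$. The $s$-th moments converge, by (\ref{crude}) with $s'>s$. This contradicts the choice of $R$.

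\emph{Step 2: off-diagonal entries.} Fix such a $\delta$, and let $\Omega$ be the event that the graph is $\delta/2$-good. On $\Omega$, each $H_t$ with $t\le L$ is $\delta$-good. Apply (\ref{block}) block by block starting from $v_0$, and (\ref{crude}) to the remainder. This gives
\begin{equation}\label{paths}
\E\big[1_\Omega|a(\gamma)|^s\,\big|\,H_\ell\big]\le CN^{-\ell}e^{-\kappa\ell}\qquad(\ell\le L).
\end{equation}
For $j\ne1$, iterate the identity $G_{1j}=G_{11}\sum_vA_{1v}G^{H_1}_{vj}$ until $j$ is reached or $L$ steps have been made. There are at most $N^{t-1}$ sequences of length $t$ from $1$ to $j$, and the last factor $G_{jj}^{H_t}$ has bounded $s$-th moment. After $L$ steps, bound the last factor by $1/\varepsilon$. We obtain
\begin{equation}\label{off}
\E\big[1_\Omega|G_{1j}|^s;\ \mathrm{dist}(1,j)\ge\ell\big]\le Ce^{-\kappa\ell}/N+N^{-3}.
\end{equation}
In particular $G_{12}=O_P(N^{-1/s})$ and $\E\,1_\Omega\|Ge_1\|^s\le C$. The same bounds hold for $\tG$, and for graphs from which up to $L+1$ prescribed vertices have been deleted.

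\emph{Step 3: diagonal entries.} By (\ref{schur}),
\[
G_{11}-\tG_{11}=G_{11}\tG_{11}\sum_aw_a^2(M-\tM)_{aa}+G_{11}\tG_{11}\sum_{a\ne b}w_aw_b(M-\tM)_{ab}.
\]
Call the second term $Q$. Restrict to the event that the graph without vertex $1$ is $\delta/2$-good. There $\E|Q|^{s/2}\le CN^{-1/2}$: average over $w$ using Lemma~\ref{av}(a), and then use (\ref{off}) and the Cauchy--Schwarz inequality.

Iterating the first term gives
\[
|G_{11}-\tG_{11}|\le\sum_{\ell(\gamma)<L}|a(\gamma)\tilde a(\gamma)Q_\gamma|+\frac2\varepsilon\sum_{\ell(\gamma)=L}|a(\gamma)\tilde a(\gamma)|,
\]
where $\gamma$ starts at $1$ and $Q_\gamma$ is the term $Q$ for the vertex $v_\ell$ of $H_\ell$. Restrict to $\delta/4$-good graphs and take the power $s/2$. Using $2|a\tilde a|^{s/2}\le|a|^s+|\tilde a|^s$ and (\ref{paths}), we find a mean of at most $CN^{-1/2}$. Thus $G_{11}-\tG_{11}=O_P(N^{-1/s})$.

\emph{Step 4: removing $\varepsilon$.} Let $B$ be the ball of radius $\ell=\lfloor b\log N\rfloor$ about vertex $1$. Comparison with a branching process gives $\E|B|^2\le Cc^{2\ell}$. By exchangeability and the Cauchy--Schwarz inequality,
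\[
\E\,1_\Omega\sum_{j\in B}\|Ge_j\|^{s/2}=\E\,1_\Omega|B|\,\|Ge_1\|^{s/2}\le Cc^\ell .
\]
For small $b>0$ this gives $\|G1_BGe_1\|=O_P(N^{1/2})$. By (\ref{off}), $\|G1_{B^c}Ge_1\|=O_P(N^{-\kappa b}/\varepsilon)$. Hence $\|G^2e_1\|=O_P(N^{1-2\eta})$ for some $\eta\in(0,1/s-1)$.

By (\ref{tight}), $\varrho=1+\varepsilon/\mathrm{dist}(\lambda,\mathrm{spec}\,A)$ is $O_P((\log N)^3)$, and $|z-\lambda_\alpha|\le\varrho|\lambda-\lambda_\alpha|$ for all $\alpha$. The spectral theorem now yields
\begin{align*}
|G_{ij}(\lambda)-\mathrm{Re}\,G_{ij}(z)|&\le\varepsilon^2\varrho\,\|G(z)^2e_i\|\,\|G(z)e_j\|=O_P(N^{-1-\eta}),\\
\|G(\lambda)e_1\|&\le\|G(z)e_1\|+\varepsilon\varrho\,\|G(z)^2e_1\|=O_P(1).
\end{align*}
The same holds for $\tG$, and the proposition follows.
\end{proof}

\subsection{Extended Phase}\label{sec:ext}
\begin{prop}\label{ext}
For every $\lambda\in\cE$ and every sequence $t_N\to0$,
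\[
\PP\big(1\text{ lies in the giant component},\ |G_{11}(\lambda)-\tG_{11}(\lambda)|\le t_N\big)\to0 .
\]
\end{prop}
\begin{proof}
All resolvents are taken at the real point $\lambda$. By (\ref{tight}) we may pass to a subsequence along which $(G_{ij},\tG_{ij})_{i,j\ge1}$ converges in law to an exchangeable array $(Y,\widetilde Y)$.

Deleting $b$ prescribed vertices does not change this limit. To see this, condition the graph on these vertices being isolated. This changes the law of the unlabelled weighted graph by the density $\binom Ib/\E\binom Ib$, where $I$ is the number of isolated vertices, and that density tends to $1$ in $L^1$.

Explore a finite connected set $B\ni1$, revealing all edges at its vertices. Let $\partial$ be the set of its outside neighbours, and $H$ the graph without $B$. In the limit, the explored edges form a piece of $\cT$, and the resolvents of $H$ on $\partial\cup\{2,3,\dots\}$ form an independent copy of $(Y,\widetilde Y)$. The full resolvents on $\{1,2,\dots\}$ are obtained from these by a Schur complement. Its determinant is a polynomial in the explored weights which does not vanish at the origin, so it is a.s.\ non-zero. Consequently, \emph{gluing an independent piece of $\cT$ to the array preserves its law}.

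\emph{Step 1: if off-diagonal entries vanish, the cavity equation holds.} Let $Z$ be the event that $Y_{ij}=0$ for all $i\ne j$. Let $\pi$ be the empirical law of the $Y_{ii}$. Given $\pi$ and $Z$, they are independent with law $\pi$, by de Finetti's theorem. On $Z$, gluing leaves the other entries unchanged, so the new array lies in $Z$ and has the same $\pi$. As the law is preserved, the events $Z$ before and after gluing coincide a.s. For $B=\{1\}$ the new diagonal entry has conditional law $\Phi_\lambda(\pi)$ by construction, and conditional law $\pi$ by invariance. So $\pi$ is a solution a.s.\ on $Z$.

\emph{Step 2: $\PP(Z)=0$.} For any law $\pi$, put independent fields $\xi_y\sim\pi$ on generation $R$ of $\cT$. Let $g_y$ be the map that expresses the root field as a function of $\xi_y$. Define
\[
J_R(\pi)=\inf_x\E\,\#\{y:g_y^\sharp(x)>4\}.
\]
By Fatou's lemma and compactness of the circle, $J_R$ is lower semicontinuous under weak convergence. Suppose $\PP(Z)>0$. By Step~1 and Lemma~\ref{alt}(b), there are an $R$ and a continuous function $\chi$ with values in $[0,1]$, vanishing unless $J_R>8$, such that $\theta:=\E[\chi(\pi);Z]>0$.

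For a finite graph, let $\pi_N$ be the empirical law of the $G_{ii}$, and let $\zeta_N$ be the average of $\min(1,|G_{ij}|)$ over $i\ne j$. Put $\Theta=\chi(\pi_N)(1-\zeta_N/t)_+$. In this step, $o(1)$ and $o_P(1)$ refer to $N\to\infty$ followed by $t\to0$. Take for $B$ the vertices at distance less than $R$ from $1$. Both $\pi_N$ and $\zeta_N$ are approximated by finite samples, uniformly in $N$. So Step~1 gives $\E\Theta=\theta+o(1)$ and $\E|\Theta-\Theta^H|=o(1)$.

Put $q_i=\|Ge_i\|^2/(1+G_{ii}^2)$ and fix $m$. Since $\Theta$ does not depend on the labels, exchangeability gives
\begin{equation}\label{record}
\E\big[\Theta;\ q_1>\max(q_2,\dots,q_m)\big]\le\theta/m+o(1).
\end{equation}
We show that vertex $1$ wins more often than this.

For $y\in\partial$ let $y^-\in B$ be its parent and $w_y$ the weight between them. Put $x_i=G^He_i$. For $v\in B$ and $i\in H$,
\[
(Ge_v)|_H=\sum_{y\in\partial}G_{vy^-}w_y\,x_y,\qquad Ge_i=x_i+\sum_{y\in\partial}G^H_{yi}w_y\,Ge_{y^-}.
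\]
On $\{\Theta^H>0\}$, the sampled off-diagonal entries of $G^H$ are $o_P(1)$. Let $a_y$ be the value of $G_{1y^-}w_y$ computed with these entries set to zero, and let $W=1+\max_y\|x_y\|$. Then, for $2\le i\le m$,
\begin{equation}\label{norms}
\|Ge_1\|\ge\Big\|\sum_ya_yx_y\Big\|-o_P(1)W,\qquad\|Ge_i\|\le\|x_i\|+o_P(1)W .
\end{equation}
With $\xi_y=G^H_{yy}$, we also have
\[
a_y^2=g_y'(\xi_y),\qquad G_{11}=g_y(\xi_y)+o_P(1),\qquad G_{ii}=G_{ii}^H+o_P(1).
\]
Both $|a_y|$ and $\|x_y\|\ge|\xi_y|$ are bounded below in probability. So $W=O_P(\max_y\|a_yx_y\|)$ when $\partial\neq\emptyset$.

Let $F$ be the event that some $y\in\partial$ has $g_y^\sharp(\xi_y)>4$ and $q^H_y>\max(q_2^H,\dots,q_m^H)$, with ties broken at random. Changing the sign of $w_y$ changes the sign of $a_y$ alone, and leaves $F$ unaffected. So with probability at least $\frac12$ over these signs, $\|\sum_ya_yx_y\|\ge\max_y\|a_yx_y\|$. If this happens on $F$, then (\ref{norms}) gives $q_1>\max(q_2,\dots,q_m)$, up to an event of probability $o(1)$.

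Given the unlabelled graph $H$, the vertices of $\partial\cup\{2,\dots,m\}$ are asymptotically independent uniform samples. A given $y$ beats $2,\dots,m$ with probability $1/m$, and the map $g_y$ does not depend on these $m$ samples. Two given boundary vertices both do so with probability at most $2/m^2$. By inclusion and exclusion, $F$ has conditional probability at least $8/m-C_R/m^2-o(1)$ on $\{\Theta^H>0\}$. The left side of (\ref{record}) is therefore at least $\theta(4/m-C_R/m^2)-o(1)$. For large $m$ this is a contradiction.

\emph{Step 3: odd cycles.} Now let $B$ consist of the generations before $R$ together with the first half of generation $R$. For $y\in\partial$ put $\sigma_y=(-1)^{\mathrm{depth}(y)}$. In the limit, $G_{11}=\mathcal F(w;Y)$ is a rational function of the explored weights $w$ and of the block of $Y$ on $\partial$. Changing signs on the odd generations shows that $\tG_{11}=\mathcal F(w;\sigma\widetilde Y\sigma)$, with the same function $\mathcal F$.

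The function $\mathcal F(\cdot\,;Y)$ determines every $Y_{yy'}$ with $y\neq y'$. Indeed, set all weights to zero except those on the paths to $y$ and $y'$, and take the latter small and non-zero. Then $\mathcal F$ is an injective M\"obius function of a quadratic form in the two weights leaving the branch point. It thus determines the matrix of this form, which is the $2\times2$ cavity resolvent at the two successors of the branch point. This matrix arises from the block of $Y$ on $\{y,y'\}$ by steps of the form
\[
(Y_{11},Y_{12},Y_{22})\mapsto(p,\ pwY_{12},\ Y_{22}+pw^2Y_{12}^2),\qquad p=\frac1{\lambda-w^2Y_{11}},
\]
on one arm or the other, and each step is injective. Since the weights have a density, $G_{11}\ne\tG_{11}$ a.s.\ in the limit, unless
\begin{equation}\label{gauge}
Y_{yy'}=\sigma_y\sigma_{y'}\widetilde Y_{yy'}\qquad\text{for all distinct }y,y'\in\partial .
\end{equation}

Suppose that $\partial$ contains at least $m$ vertices of each sign, and select $m$ of each. By exchangeability we may regard the signs as assigned at random to the first $2m$ indices of the array. Each pair with $Y_{yy'}\ne0$ allows at most one value of $\sigma_y\sigma_{y'}$ in (\ref{gauge}). By Step~2 and exchangeability, the array a.s.\ contains infinitely many disjoint such pairs. So the probability of (\ref{gauge}) tends to zero as $m\to\infty$, uniformly in $R$. For fixed $m$, the probability that $\cT$ reaches depth $R$ but $\partial$ has fewer than $m$ vertices of some sign tends to zero as $R\to\infty$. This completes the proof.
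\end{proof}

\section{Results and Discussion}\label{sec:res}
Extend $\cL$ and $\cE$ symmetrically to $\R\setminus\{0\}$. Let $\mu_{\rm fc}$, $\mu_{\rm gc}^{\rm pp}$ and $\mu_{\rm gc}^{\rm ac}$ be the restrictions to $\R\setminus\{0\}$ of
\[
\E[\mu_o;|\cT|<\infty],\qquad\E[\mu_o^{\rm pp};|\cT|=\infty],\qquad\E[\mu_o^{\rm ac};|\cT|=\infty].
\]
The pure point and absolutely continuous parts are taken before averaging. These are the three contributions distinguished in \cite{K}.

\begin{theorem}\label{main}
Let $A$ have standard Gaussian weights on an Erd\H{o}s--R\'enyi graph of fixed mean degree $c>1$. The disjoint open sets $\cL$ and $\cE$ cover $\R\setminus\{0\}$, apart from a bounded set which can accumulate only at zero. Moreover:
\begin{enumerate}
\item[(i)] Almost surely on $\{|\cT|=\infty\}$, the measure $\mu_o$ is pure point on $\cL$, is absolutely continuous on $\cE$, and gives no mass to the remaining non-zero points.
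\item[(ii)] Almost surely, a non-zero eigenvalue has $\Delta_\alpha=0$ if and only if its cluster is bipartite.
\item[(iii)] Fix $t>0$ and a positive sequence $t_N\to0$. Apart from a set of indices $\alpha$ of expected size $o(N)$, every non-zero eigenvalue of the giant component satisfies one of
\[
\begin{array}{lll}
\lambda_\alpha\in\cL,&\Delta_\alpha\le1/(N\log N),&P_\alpha\ge t_N;\\[2pt]
\lambda_\alpha\in\cE,&\Delta_\alpha\ge t_N/N,&P_\alpha\le t.
\end{array}
\]
\item[(iv)] For every interval $I$, with $I^*=I\setminus\{0\}$, we have in probability
\begin{align*}
N^{-1}\#\{\lambda_\alpha\in I^*:\Delta_\alpha=0\}&\to\mu_{\rm fc}(I^*),\\
N^{-1}\#\{\lambda_\alpha\in I^*:0<\Delta_\alpha\le1/(N\log N)\}&\to\mu_{\rm gc}^{\rm pp}(I^*),\\
N^{-1}\#\{\lambda_\alpha\in I^*:\Delta_\alpha>1/(N\log N)\}&\to\mu_{\rm gc}^{\rm ac}(I^*).
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion is Proposition~\ref{edges}.

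(i) Suppose that $\Gamma(\lambda-\ri0)$ is a.s.\ real for a set of $\lambda\in\cE$ of positive measure. By Lemma~\ref{val} with $\varepsilon_N=0$, $G_{11}-\tG_{11}$ tends to zero in measure there. This contradicts Proposition~\ref{ext}. So for a.e.\ $\lambda\in\cE$, the indicator $n$ of $\{\mathrm{Im}\,\Gamma(\lambda-\ri0)>0\}$ is not a.s.\ zero.

For a.e.\ $\lambda$ the boundary values are a.s.\ finite and non-zero, and $\mathrm{Im}\,\Gamma=|\Gamma|^2\sum_aw_a^2\,\mathrm{Im}\,\Gamma_a$, where the sum runs over the children of the root. Thus $n=1-\prod_a(1-n_a)$. This is the percolation recursion of \cite{K}; compare also \cite[Lemma~3.1]{BCS}. Hence $\PP(n=0)$ is the extinction probability, and $n=1$ a.s.\ on $\{|\cT|=\infty\}$.

By symmetry of the spectral measures, $F(z^2)=\sum_au_a^2\Gamma_a(z)/z$ is the Stieltjes transform, in the variable $z^2$, of a probability measure $\rho$. By (\ref{schur}),
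\[
\int\frac{x^2\mu_o(\rd x)}{z^2-x^2}=z\Gamma(z)-1=\frac{\tau F(z^2)}{1-\tau F(z^2)} .
\]
So the image of $x^2\mu_o(\rd x)$ under squaring is $\tau\rho_\tau$, where $\rho_\tau$ is the rank-one perturbation of $\rho$ with coupling $\tau$. We use two facts from \cite{SW,Si}, valid for an open set $J$. If $\int(x-y)^{-2}\rho(\rd x)<\infty$ for a.e.\ $y\in J$, then $\rho_\tau$ is pure point on $J$ for a.e.\ $\tau$. If $F$ has non-real boundary values a.e.\ on $J$, then $\rho_\tau$ is absolutely continuous on $J$ for a.e.\ $\tau$. The first applies on the image of $\cL$, by Lemma~\ref{tree}. The second applies on the image of $\cE$ when some child has an infinite subtree. The remaining non-zero points form a countable set, which carries no mass by (\ref{weg}).

(ii) Bipartite clusters have symmetric spectrum. Suppose instead that vertex $1$ lies on an odd closed walk. For small positive weights,
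\[
G_{11}(\lambda)-\tG_{11}(\lambda)=2\sum_{j\text{ odd}}\lambda^{-j-1}(A^j)_{11}>0 .
\]
This rational function of the weights is therefore a.s.\ non-zero, and $u^T(M-\tM)u\ne0$ a.s.\ for each fixed $\lambda>0$. By Lemma~\ref{av}(b), the same holds a.s.\ at every positive eigenvalue with $\psi_\alpha(1)\ne0$. Lemma~\ref{shift} then gives $\Delta_\alpha>0$. Apply this at each vertex.

(iii) By (\ref{weg}), (\ref{luck}) and $\E\,\mathrm{Tr}A^2\le cN$, it suffices to treat a compact interval $I\subset(0,\infty)$ contained in $\cL$ or in $\cE$. We may also pass to subsequences. Consider the measure $\E\sum_{\lambda_\alpha\in I}\psi_\alpha(1)^2(\cdot)$. By exchangeability, it assigns to a property of $\alpha$ the expected fraction of indices with that property. Since $\sum_\alpha\psi_\alpha(1)^2=1$, the variables $k$, $\tau$ and $1/\tau$ are tight under this measure. By Lemma~\ref{av}(b) and dominated convergence, an event determined by $(\lambda,\mathcal D)$ is negligible under it as soon as its probability tends to zero for a.e.\ fixed $\lambda$.

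On $\cL$, apply Proposition~\ref{loc} to $H$ and use Lemma~\ref{shift}. Outside negligible events, $\Delta_\alpha\le1/(N\log N)$ and $\psi_\alpha(1)^2>2t_N$. An eigenvector with $P_\alpha<t_N$ has at least half of its weight on sites with $\psi_\alpha(i)^2\le2t_N$. So the expected number of such eigenvectors is $o(N)$.

On $\cE$, let vertex $1$ lie in the giant component. Outside an event of vanishing probability, one of its neighbours lies in the giant component of $H$. At fixed $\lambda$, Proposition~\ref{ext} bounds $\|M-\tM\|$ below in probability. The same is then true of $|u^T(M-\tM)u|$, because $u$ is independent and uniform on the sphere. By (\ref{tight}), $1/(Nh)$ and $\|\tG^Hu\|^2/N$ are tight. The lower bound in Lemma~\ref{shift} now shows that the event $N\Delta_\alpha<t_N$ is negligible.

Finally, let $\mu_i$ be the spectral measure of $A$ at vertex $i$. The sum of the $P_\alpha$ over the eigenvalues of the giant component in $I$ equals the sum of $(\mu_i\otimes\mu_i)\{(x,x):x\in I\}$ over its vertices. This bounded functional of $\mu_i$ is upper semicontinuous under weak convergence, and it vanishes on infinite trees by (i). So the sum has expectation $o(N)$.

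(iv) By local convergence, the empirical spectral measures of the giant component and of its complement, both normalized by $N$, converge in probability to $\E[\mu_o;|\cT|=\infty]$ and $\E[\mu_o;|\cT|<\infty]$. By (\ref{weg}) these limits have no non-zero atoms. Combine this with (\ref{luck}), (i), (ii), and (iii) for $t_N=2/\log N$.
\end{proof}

In short, one diagonalization yields consistent estimates of all three contributions to the non-zero spectrum, and with them the localized share of the non-zero spectrum of the giant component. For this ensemble three notions of localization agree: the spectral type of the limiting operator, the inverse participation ratio of the eigenvectors, and insensitivity to boundary conditions on the scale of the level spacing. By Proposition~\ref{edges} the tails are localized for every $c>1$, and both phases are present when $c$ is large.

The theorem does not locate the mobility edges, and it does not decide whether $\cE$ is non-empty at a particular small mean degree such as $c=2$. The proofs rely on the Gaussian law of the weights. They do not cover the unweighted adjacency matrix, for which the numerical estimate in \cite{K} was made. There the giant component carries highly degenerate eigenvalues of finite trees, which come in exact mirror pairs, so the first two classes of our rule would merge. It would be interesting to know whether the third class still singles out the extended states.

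\end{document}
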